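# A short derivation of the variance function of the Riesz–Poisson mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Hassairi and Louati on the variance function of the mixture of the Riesz distribution on real symmetric matrices with respect to independent Poisson variables. The only assumption is that the first Poisson intensity is positive, without which the mixture is degenerate. When the parameter is written through a Cholesky factor, the cumulant function depends only on the diagonal of that factor. One derivative along a straight line then gives the mean, and the product rule gives the covariance. We also obtain the Bessel density of the mixture by direct summation, and show that it describes only the part of the mixture carried by the open cone.

*Keywords:* Riesz distribution, Poisson mixture, Cholesky decomposition, natural exponential family, variance function.

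## 1 Introduction

A mixture is obtained by drawing a parameter of a probability distribution at random. For the Riesz distribution $R(s,I_r)$ on real symmetric $(r,r)$ matrices, the shape parameter $s$ is a vector, and its coordinates may be drawn independently. Put $\rho_i=(i-1)/2$ and $\rho=(\rho_1,\ldots,\rho_r)$. Given intensities $\lambda_1,\ldots,\lambda_r\ge 0$, the Poisson mixture is
$$
\mu=\sum_{q\in\mathbb N^r}\Big(\prod_{i=1}^r e^{-\lambda_i}\frac{\lambda_i^{q_i}}{q_i!}\Big)R(q+\rho,I_r),\qquad \mathbb N=\{0,1,2,\ldots\}. \tag{1.1}
$$

This distribution was introduced by Hassairi and Louati [6]. Their main result, Theorem 3.5 of [6], gives the variance function of the natural exponential family that it generates. Their proof, the only one known to us, expresses the cumulant function through lower right minors and differentiates these minors and the inverses of the corresponding blocks. An auxiliary theorem in three parts, based on identities from Hassairi and Lajmi [4], then rewrites each of the resulting terms as a function of the mean.

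In the present note, we pass to the Cholesky factor *before* differentiating. No minor and no inverse of a block has to be differentiated, and the auxiliary theorem is replaced by a rescaling of columns. The only fact about the Riesz distribution used for the variance function is the Laplace transform that defines it. We obtain the formula of [6], together with a more compact form of it, whenever $\lambda_1>0$. These are all the cases in which $\mu$ generates a natural exponential family.

Several ingredients come from earlier work. The Cholesky factor of the parameter, the expression of the mean in terms of it, and the quadratic equation (3.6) all occur in [6], where they appear after the differentiation. We prove them again here. The triangular group is a standard tool for the unmixed Riesz family (see [4], Hassairi *et al.* [5] and Graczyk *et al.* [3]). The short inversion of the mean map in [3] rests on the relative invariance of the Riesz measure, which is lost after mixing. The rule for differentiating a Cholesky factor is also standard (see Murray [10], Section 3), and the expression $Aa+aA^*$ below is an instance of the product of Vinberg [11] (see Ishi and Kołodziejek [8], Section 3.1). What we add is the use of this rule to obtain both derivatives of the cumulant function of $\mu$ directly.

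We first treat the density, where a correction is needed: the Bessel formula of [6], Theorem 3.2, is stated for $\mu$ itself, but it omits a singular part of positive mass. We then compute the Laplace transform, the domain of the means and the variance function. These three computations do not use the density.

## 2 The Riesz exponential model

This section fixes the notation, which mostly follows [6].

### 2.1 Natural exponential families

For a probability $\mu$ on a Euclidean space $E$, write
$$
L_\mu(\theta)=\int_E e^{\langle\theta,x\rangle}\mu(dx),\qquad k_\mu=\log L_\mu,
$$
and let $\Theta(\mu)$ be the interior of the set where $L_\mu$ is finite. This set is convex and $k_\mu$ is analytic on it. The probability $e^{\langle\theta,x\rangle-k_\mu(\theta)}\mu(dx)$ has mean $k_\mu'(\theta)$ and covariance operator $k_\mu''(\theta)$.

Suppose that $\Theta(\mu)$ is nonempty and that no affine hyperplane carries $\mu$. These probabilities then form the natural exponential family $F=F(\mu)$. The map $k'_\mu$ is injective, its image $M_F$ is the domain of the means, and we write $\psi_\mu$ for its inverse. The variance function is
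$$
V_F(m)=k_\mu''(\psi_\mu(m)),\qquad m\in M_F .
$$
These facts may be found in Letac [9].

### 2.2 Riesz distributions

From now on, $E$ is the space of real symmetric $(r,r)$ matrices, with $\langle x,y\rangle=\operatorname{tr}(xy)$ and the associated Lebesgue measure $dx$. The positive definite matrices form the cone $\Omega$. For $x,h\in E$, put
$$
P(x)h=xhx,\qquad (x\otimes x)h=\langle x,h\rangle x .
$$
Let $\Delta_i(x)$ be the leading principal minor of order $i$, with $\Delta_0=1$. For $x\in\Omega$ and $s\in\mathbb R^r$, set
$$
\Delta_{e_i}(x)=\frac{\Delta_i(x)}{\Delta_{i-1}(x)},\qquad \Delta_s(x)=\prod_{i=1}^r\Delta_{e_i}(x)^{s_i}.
$$

Let $\mathcal T$ be the group of lower triangular matrices with positive diagonal. For $v\in\mathcal T$, we write $v^*$ for its transpose, $v_i$ for its $i$-th column and $v_{ii}$ for its $i$-th diagonal entry. By the Cholesky decomposition, $v\mapsto vv^*$ is a bijection from $\mathcal T$ onto $\Omega$. Since $\Delta_i(vv^*)=v_{11}^2\cdots v_{ii}^2$, we have
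$$
\Delta_{e_i}(vv^*)=v_{ii}^2. \tag{2.1}
$$

Every $m=vv^*\in\Omega$ is the sum of the rank one matrices $m_i=v_iv_i^*$. In [6], these matrices are written as
$$
m_i=\big(P^*_{r-i+1}(m^{-1})\big)^{-1}-\big(P^*_{r-i}(m^{-1})\big)^{-1}. \tag{2.2}
$$
Here $P_j^*$ extracts the lower right $(j,j)$ block, the inverse of the block is completed by zeros, and the term with $j=0$ is zero. To check (2.2), let $w$ be the lower right $(j,j)$ block of $v$. As $v$ is lower triangular, the corresponding block of $m^{-1}=(v^{-1})^*v^{-1}$ is $(w^{-1})^*w^{-1}$. Its inverse $ww^*$, completed by zeros, equals $\sum_{i>r-j}v_iv_i^*$.

We now recall the definition of the Riesz distribution (see Gindikin [2], Faraut and Korányi [1], Chapter VII, and Ishi [7]). If $s_i\ge\rho_i$ for all $i$, there is a unique probability $R(s,I_r)$ on $E$ such that
$$
L_{R(s,I_r)}(\theta)=\Delta_s\big((I_r-\theta)^{-1}\big),\qquad \theta\in I_r-\Omega. \tag{2.3}
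$$
If $s_i=\rho_i$ for some $i$, it is carried by the boundary $\partial\Omega$. If $s_i>\rho_i$ for all $i$, it has the density
$$
\frac{e^{-\operatorname{tr}x}}{(2\pi)^{r(r-1)/4}}\prod_{i=1}^r\frac{\Delta_{e_i}(x)^{s_i-(r+1)/2}}{\Gamma(s_i-\rho_i)}\;\mathbf 1_\Omega(x). \tag{2.4}
$$

## 3 The Poisson mixture of the Riesz distribution

Throughout this section, $\mu$ is the mixture (1.1).

### 3.1 The density of the mixture on the open cone

The power series defining the modified Bessel function $I(1,\cdot)$ of the first kind and of order one can be written
$$
\sqrt z\;I(1,2\sqrt z)=\sum_{q\ge1}\frac{z^q}{q!\,(q-1)!},\qquad z\ge0. \tag{3.1}
$$

**Theorem 3.1.** *The restriction of $\mu$ to $\Omega$ has the density*
$$
\frac{e^{-\operatorname{tr}x}}{(2\pi)^{r(r-1)/4}\sqrt{\det x}}\prod_{i=1}^r\frac{\sqrt{\lambda_i}\,e^{-\lambda_i}}{\sqrt{\Delta_{i-1}(x)}}\;I\Big(1,2\sqrt{\lambda_i\Delta_{e_i}(x)}\Big).
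$$
*Its mass is $\prod_{i=1}^r(1-e^{-\lambda_i})<1$, and the rest of $\mu$ is carried by $\partial\Omega$.*

**Proof.** The terms of (1.1) in which every $q_i\ge1$ are carried by $\Omega$, and the others by $\partial\Omega$. This proves the second assertion. Put $z_i=\Delta_{e_i}(x)$. By (2.4), the terms carried by $\Omega$ add up to the density
$$
\frac{e^{-\operatorname{tr}x}}{(2\pi)^{r(r-1)/4}}\prod_{i=1}^r\Big(e^{-\lambda_i}z_i^{(i-r-2)/2}\sum_{q\ge1}\frac{(\lambda_iz_i)^q}{q!\,(q-1)!}\Big).
$$
Now apply (3.1) and the identity $\prod_i z_i^{\,r+1-i}=\Delta_1(x)\cdots\Delta_r(x)$. $\square$

For example, when $r=1$, the mixture has an atom of mass $e^{-\lambda_1}$ at the origin.

### 3.2 The variance function of the generated family

Assume from now on that $\lambda_1>0$. We parametrize $I_r-\Omega$ bijectively by
$$
\theta(u)=I_r-(uu^*)^{-1},\qquad u\in\mathcal T .
$$

**Theorem 3.2.** *Let $\lambda_1>0$. Then $\Theta(\mu)=I_r-\Omega$, and for all $u\in\mathcal T$,*
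$$
k_\mu(\theta(u))=\sum_{i=1}^r\big(\rho_i\log u_{ii}^2+\lambda_i(u_{ii}^2-1)\big). \tag{3.2}
$$

**Proof.** By (2.1) and (2.3), the Laplace transform of $R(q+\rho,I_r)$ at $\theta(u)$ is $\prod_i(u_{ii}^2)^{q_i+\rho_i}$. Summing against the Poisson weights gives (3.2), and shows that $I_r-\Omega\subseteq\Theta(\mu)$.

If this inclusion were strict, the convex set $\Theta(\mu)$ would contain a boundary point $\theta_0$ of $I_r-\Omega$. Let $\theta(u)\to\theta_0$. Then
$$
\prod_i u_{ii}^2=\det(I_r-\theta(u))^{-1}\longrightarrow+\infty,
$$
while each $u_{ii}^2$ stays away from $0$, because $u_{ii}^{-2}\le(I_r-\theta(u))_{ii}$. Each term of (3.2) increases to $+\infty$ as a function of $u_{ii}^2$, since $\lambda_1>0$ and $\rho_i>0$ for $i\geq 2$. Hence $k_\mu(\theta(u))\to+\infty$, which contradicts the continuity of $k_\mu$ at $\theta_0$. $\square$

The proof of (3.2) also applies when $\lambda_1=0$. In that case it gives $L_\mu(\operatorname{diag}(t,0,\ldots,0))=1$ for $t<1$, so that $\mu$ is carried by the hyperplane $x_{11}=0$. The assumption $\lambda_1>0$ is therefore necessary for $F(\mu)$ to be defined.

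The next proposition is the main step.

**Proposition 3.3.** *For $u\in\mathcal T$, put $a_i=\rho_i+\lambda_iu_{ii}^2$, $a=\operatorname{diag}(a_1,\ldots,a_r)$ and $p_i=u_iu_i^*$. Then, for all $h\in E$,*
$$
k_\mu'(\theta(u))=uau^*, \tag{3.3}
$$
$$
k_\mu''(\theta(u))\,h=\sum_{i,j=1}^r a_{\min(i,j)}\,p_ihp_j+\sum_{i=1}^r\lambda_iu_{ii}^2\,p_ihp_i. \tag{3.4}
$$

**Proof.** Put $H=u^*hu$ and write $H=A+A^*$ with $A$ lower triangular. Move $u$ along the line $t\mapsto u+tuA$, which stays in $\mathcal T$ for small $t$, and let a dot denote the derivative at $t=0$. The derivative of $uu^*$ is $uHu^*$, so
$$
\dot\theta=(uu^*)^{-1}\,uHu^*\,(uu^*)^{-1}=h,\qquad\text{while}\qquad \dot u_{ii}=u_{ii}A_{ii}=\tfrac12u_{ii}H_{ii}.
$$
Differentiating (3.2) along this line gives
$$
\langle k_\mu'(\theta(u)),h\rangle=\sum_i a_iH_{ii}=\langle uau^*,h\rangle .
$$
As $u$ and $h$ are arbitrary, (3.3) holds on all of $\mathcal T$. Differentiating (3.3) along the same line gives
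$$
k_\mu''(\theta(u))\,h=u\,(Aa+aA^*+\dot a)\,u^*. \tag{3.5}
$$
The $(i,j)$ entry of $Aa+aA^*$ is $a_{\min(i,j)}H_{ij}$, and $\dot a_i=\lambda_iu_{ii}^2H_{ii}$. Formula (3.4) follows, because $uMu^*=\sum_{i,j}M_{ij}u_iu_j^*$ for any matrix $M$, and
$$
H_{ij}\,u_iu_j^*=u_i(u_i^*hu_j)u_j^*=p_ihp_j. \qquad\square
$$

All the $a_i$ are positive, so (3.5) gives $\langle k_\mu''(\theta(u))h,h\rangle\ge\sum_{i,j}a_{\min(i,j)}H_{ij}^2>0$ for $h\ne0$. Thus no affine hyperplane carries $\mu$, and $F=F(\mu)$ is well defined.

For $m\in\Omega$, let
$$
b_i=b_i(m)=\frac{i-1}{4}+\sqrt{\Big(\frac{i-1}{4}\Big)^2+\lambda_i\Delta_{e_i}(m)}.
$$
This is the positive solution of
$$
b_i=\rho_i+\frac{\lambda_i\Delta_{e_i}(m)}{b_i}. \tag{3.6}
$$

**Theorem 3.4.** *Let $\lambda_1>0$. Then $M_F=\Omega$. If $m=vv^*$ with $v\in\mathcal T$, then $\psi_\mu(m)=\theta(u)$, where $u$ has the columns $u_i=v_i/\sqrt{b_i}$. For this $u$,*
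$$
u_{ii}^2=\frac{\Delta_{e_i}(m)}{b_i},\qquad p_i=\frac{m_i}{b_i},\qquad a_i=b_i. \tag{3.7}
$$

**Proof.** By (3.3), $M_F\subseteq\Omega$. Conversely, let $m\in\Omega$ and define $u$ as in the statement. The first two equalities of (3.7) follow from (2.1) and the definitions, and the third is then (3.6). Hence $k_\mu'(\theta(u))=\sum_ia_ip_i=\sum_im_i=m$. $\square$

The variance function is now obtained by substitution.

**Theorem 3.5.** *Let $\lambda_1>0$ and $\lambda_2,\ldots,\lambda_r\ge0$. For all $m\in\Omega$ and $h\in E$,*
$$
V_F(m)h=\sum_{i,j=1}^r\frac{m_i\,h\,m_j}{b_{\max(i,j)}}+\sum_{i=1}^r\frac{\lambda_i\Delta_{e_i}(m)}{b_i^3}\,m_i\,h\,m_i. \tag{3.8}
$$
*Equivalently,*
$$
\begin{aligned}
V_F(m)={}&-\frac12P\Big(\sum_{j=1}^r\frac{m_j}{b_j}\Big)
+\sum_{l=1}^r\Big(\frac{\lambda_l\Delta_{e_l}(m)}{b_l}-\frac{\lambda_{l-1}\Delta_{e_{l-1}}(m)}{b_{l-1}}+\frac12\Big)P\Big(\sum_{j=l}^r\frac{m_j}{b_j}\Big)\\
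&+\sum_{l=1}^r\frac{\lambda_l\Delta_{e_l}(m)}{b_l^3}\;m_l\otimes m_l,
\end{aligned} \tag{3.9}
$$
*where the fraction with index $l-1=0$ is read as zero.*

With the $m_j$ written as in (2.2) and $l=r-i+1$, formula (3.9) is term by term the formula of [6], Theorem 3.5.

**Proof.** Insert (3.7) in (3.4). Since $b_{\min(i,j)}/(b_ib_j)=1/b_{\max(i,j)}$, we obtain (3.8).

To pass to (3.9), put $d_1=b_1$ and $d_l=b_l-b_{l-1}$ for $l\ge2$. Then $b_{\min(i,j)}=\sum_{l\le\min(i,j)}d_l$, so the first sum in (3.8) is
$$
\sum_{i,j}b_{\min(i,j)}\,p_ihp_j=\sum_{l=1}^rd_l\,P\Big(\sum_{j=l}^r\frac{m_j}{b_j}\Big)h .
$$
By (3.6), the coefficient in parentheses in (3.9) equals $d_l$ for $l\ge2$, and $d_1+\frac12$ for $l=1$. The displayed sum is therefore the first line of (3.9) applied to $h$. Finally, $m_ihm_i=(v_i^*hv_i)\,m_i=(m_i\otimes m_i)h$, so the second sum in (3.8) gives the second line. $\square$
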